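\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}[1]{d_1\big({\cal L}(#1),{\cal L}(Z)\big)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large Normal approximation at doubly logarithmic variance for bounded negatively associated sequences with exponential covariance decay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be negatively associated, with $|X_i|\le K$ and $|\Cov(X_i,X_j)|\le\kappa_0e^{-\lambda|i-j|}$ for $i\ne j$, and let $\sigma^2$ be the variance of their sum. Keeping $K,\kappa_0,\lambda$ fixed, we construct for infinitely many $n$ examples with $\sigma^2$ of order $\log\log n$ whose standardized sums stay at a positive $L^1$ distance from the normal. We also prove that this distance is always at most
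\[
C\big((\log\log n)^2\sigma^{-1}+\sigma^{-2/3}\big).
\]
The variance growth that guarantees a central limit theorem therefore lies between $\log\log n$ and $(\log\log n)^4$; we do not determine the exact power. The examples can be made second order stationary. In contrast, for sums over cubes of second order stationary fields on $\Z^d$, $d\ge2$, under the same hypotheses, any divergence of the variance suffices, although no bound $C/\sigma$ holds uniformly over these fields.
\end{abstract}

\section{Introduction}

Our starting point is the paper \cite{Wir18} of Wiroonsri, which bounds the distance to the normal for sums of bounded negatively associated variables and applies the bound to random fields with exponentially decaying covariance. The application assumes that the variance of a sum is of the order of its number of terms. We ask how far this assumption can be relaxed. Distances are measured in the $L^1$, or Wasserstein, metric
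\[
d_1\big({\cal L}(X),{\cal L}(Y)\big)=\sup\big\{|\e h(X)-\e h(Y)|: h \text{ is 1-Lipschitz}\big\},
\]
and $Z$ always denotes a standard normal variable.

Following \cite{JP83}, a family of random variables is \textit{negatively associated} if $\Cov(f,g)\le0$ whenever $f$ and $g$ are square integrable, coordinate-wise nondecreasing functions of two disjoint finite subfamilies. Adapting the version of Stein's method developed in \cite{GW18} for positive association, Wiroonsri proved the following.

\begin{theorem}[\cite{Wir18}]\label{thm:wir}
If $\xi_1,\ldots,\xi_m$ are negatively associated, $\e\xi_i=0$, $|\xi_i|\le B$, and $W=\sum_i\xi_i$ has variance one, then
\[
\dn{W}\le 5B+5.2\sum_{i\ne j}|\Cov(\xi_i,\xi_j)|.
\]
\end{theorem}

Consider now negatively associated variables $X_1,\ldots,X_n$ such that
\begin{equation}\label{cond}
|X_i|\le K\quad\text{and}\quad|\Cov(X_i,X_j)|\le\kappa_0e^{-\lambda|i-j|}\quad\text{for }i\ne j.
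\end{equation}
Write $S=\sum_iX_i$, $\sigma^2=\Var(S)$ and $W=(S-\e S)/\sigma$. The positive constants $K,\kappa_0,\lambda$ are fixed. As we are concerned with non-asymptotic bounds, the joint law may change with $n$. In the second order stationary case, \cite[Theorem 3.1]{Wir18} derives from Theorem \ref{thm:wir} a bound of order $n^{1/2}\sigma^{-3/2}$, which is small only when $\sigma^2\gg n^{2/3}$. Kolmogorov bounds that are optimal up to logarithms when $\sigma^2$ is of order $n$ are given in \cite{Bir88,Bul95} for positive association; see \cite{CW09} for negative association. The cumulant method of \cite{Jan88} yields a central limit theorem as soon as $\sigma\ge n^\epsilon$, as recalled in Section \ref{sec:app}.

Several results suggest that $\sigma\to\infty$ might be enough. This is so for bounded $m$-dependent arrays with $m$ fixed \cite{Jan21}, and hence for bounded negatively associated arrays whose covariances have a fixed finite range. It is so for bounded, exponentially $\alpha$-mixing arrays under an additional $\phi$-mixing condition \cite{Haf21}. It is also so for the strongly Rayleigh measures of \cite{BBL09}, a principal source of negative association, since their sums are distributed as sums of independent indicators. On the other hand, sums of general negatively associated indicators can have irregular laws \cite{Mar07,KN10}.

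Our first theorem shows that $\sigma\to\infty$ is not enough.

\begin{theorem}\label{thm:lower}
For all $K,\kappa_0,\lambda>0$ there are constants $c,C>0$ and, for infinitely many $n$, negatively associated variables $X_1,\ldots,X_n$ satisfying \eqref{cond} with
\[
c\log\log n\le\sigma^2\le C\log\log n\quad\text{and}\quad\dn{W}\ge c.
\]
If $\kappa_0e^{-\lambda|i-j|}$ in \eqref{cond} is replaced by any strictly positive function of $|i-j|$, there is still a sequence of examples with $\sigma\to\infty$ and $\dn{W}\ge c$.
\end{theorem}

Our second theorem shows that the double logarithm is the right scale.

\begin{theorem}\label{thm:upper}
Let $n\ge16$ and let $X_1,\ldots,X_n$ be negatively associated variables satisfying \eqref{cond}, with $\sigma>0$. Then, with $C$ depending only on $K,\kappa_0,\lambda$,
\[
\dn{W}\le C\left(\frac{(\log\log n)^2}{\sigma}+\frac1{\sigma^{2/3}}\right).
\]
\end{theorem}

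\begin{remark}
The requirement $\sigma^2\gg n^{2/3}$ can thus be lowered to $\sigma^2\gg(\log\log n)^4$, while variance of order $\log\log n$ does not suffice. We do not know the exact power of $\log\log n$, and we do not claim that the term $\sigma^{-2/3}$ is optimal.

The bounds of \cite{GW18} and \cite{Wir18} have the same order for positive and negative association, but Theorem \ref{thm:upper} is false for positive association. Let $\zeta_i$ be independent Bernoulli$(1/n)$ variables, $r=\lfloor(2\lambda)^{-1}\log n\rfloor$ and $X_j=K\max_{0\le i<r}\zeta_{j+i}$. Then \eqref{cond} holds for large $n$, $\sigma^2$ is of order $\log^2n$, and $S/(Kr)$ has a Poisson limit. So no argument that applies to both signs of association can go below variance $\log^2n$.
\end{remark}

Section \ref{sec:proofs} contains the proofs of Theorems \ref{thm:lower} and \ref{thm:upper}. In Section \ref{sec:app} we turn to the second order stationary fields of \cite{Wir18}. We realize the example within that class, and we show that within the class diverging variance does suffice in dimensions $d\ge2$.

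\section{Proofs of main theorems}\label{sec:proofs}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,\kappa_0,\lambda$, and $a\asymp b$ means $cb\le a\le Cb$. We begin with three known lemmas.

\begin{lemma}[\cite{JP83}]\label{lem:closure}
A union of independent negatively associated families is negatively associated. So is any family of nondecreasing functions of disjoint parts of a negatively associated family.
\end{lemma}

\begin{lemma}[see \cite{BS07}]\label{lem:cov}
Let $(X_i)$ be bounded and negatively associated, let $I,J$ be disjoint finite sets, and let $f=f(X_i,i\in I)$ and $g=g(X_j,j\in J)$ be bounded, with $f$ being $a_i$-Lipschitz in $X_i$. If $g$ is nondecreasing, then
\begin{equation}\label{cov1}
|\Cov(f,g)|\le\sum_{i\in I}a_i|\Cov(X_i,g)|.
\end{equation}
If instead $g$ is $b_j$-Lipschitz in $X_j$, then
\begin{equation}\label{cov2}
|\Cov(f,g)|\le\sum_{i\in I}\sum_{j\in J}a_ib_j|\Cov(X_i,X_j)|.
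\end{equation}
\end{lemma}

Both inequalities follow from the monotonicity of $\sum a_iX_i\pm f$ and $\sum b_jX_j\pm g$.

\begin{lemma}[\cite{Sha00}]\label{lem:shao}
Let $\eta_i$ be finitely many negatively associated mean zero variables with $\sum_i\e\eta_i^2\le w$. Then, for an absolute constant $C$ and all $a,x>0$,
\begin{align}
\e\Big|\sum_i\eta_i\Big|^3&\le C\Big(w^{3/2}+\sum_i\e|\eta_i|^3\Big),\label{ros}\\
P\Big(\Big|\sum_i\eta_i\Big|\ge x\Big)&\le\sum_iP(|\eta_i|>a)+2\Big(\frac{ew}{ax}\Big)^{x/a}.\label{fn}
\end{align}
\end{lemma}

These are the Rosenthal and Fuk--Nagaev inequalities. They carry over from the independent case by Shao's convex comparison theorem, applied for \eqref{fn} to $\min(\pm\eta_i,a)$. Our lower bounds use the following standard consequence of skewness.

\begin{lemma}\label{lem:skew}
Let $\e V=0$, $\e V^2=1$, $\e V^3\ge c_1>0$ and $\e V^4\le C_1$. The standardized sum $W$ of $M\ge1$ independent copies of $V$ satisfies $\dn{W}\ge cM^{-1/2}$, where $c>0$ depends only on $c_1,C_1$.
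\end{lemma}

\begin{proof}
For small $t$, uniformly in $M$,
\[
\e e^{itW}=\exp\Big(-\frac{t^2}2-\frac{it^3\e V^3}{6\sqrt M}+O\Big(\frac{t^4}M\Big)\Big).
\]
Fixing $t\in(0,1)$ small enough gives $|\e\sin(tW)|\ge cM^{-1/2}$, whereas $\e\sin(tZ)=0$.
\end{proof}

\subsection{The example}\label{sec:example}

The building block is a vector whose sum is constant except on an event of tiny probability $p$, on which it jumps by about $L$. Negative association restricts such jumps: if some coordinates reveal that a jump has occurred, the others must look no larger than usual. We arrange that this can happen only when fewer than $2L^2$ coordinates remain. On so few coordinates, zero-sum noise of range $16L^2$ is comparable to independent noise.

Fix a positive nonincreasing function $\rho$ on the positive integers with $\rho(k)\le e^{-k}$. Let $L$ be a large integer and put
\[
D=16L^2,\quad N=D\Big\lceil\frac1{\rho(D)}\Big\rceil,\quad q=\frac{L^2}N,\quad m=\binom{2N}2,\quad Q=\Big\lceil\frac{e^{N^3}}{\rho(N)}\Big\rceil,\quad p=Q^{-2m-2}.
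\]
Note that $q\le\rho(D)\le e^{-D}$. Divide $[N]=\{1,\ldots,N\}$ into consecutive blocks of length $D$. For a configuration $(u_i,v_i)_{i\in[N]}\in\{0,1\}^{2N}$ write
\[
x_i=u_i+v_i,\qquad x(I)=\sum_{i\in I}x_i,\qquad T=x([N])-N,\qquad\Omega_0=\{T=0\}.
\]
Let $P_{a,b}$ be the product measure under which $u_i=0$ with probability $a$ and $v_i=1$ with probability $b$. We use two further measures.
\begin{itemize}
\item Let $\zeta_i$ be independent Bernoulli$(q)$ variables, and let $\pi$ be an independent permutation of $[N]$, uniform among those mapping each block to itself. Let $\mu_0$ be the law of $u_i=1-\zeta_i$, $v_i=\zeta_{\pi(i)}$. It is carried by $\Omega_0$.
\item With $a=q(1+1/L)$ and $b=q(1-1/L)$, let $\nu$ be $P_{a,b}$ conditioned on
\[
\Big\{1\le T\le L,\ \sum_iv_i\le2L^2\Big\}.
\]
\end{itemize}

In the next three lemmas $(I,J)$ is a partition of $[N]$, and $F$ and $G$ are increasing events determined by $(x_i)_{i\in I}$ and $(x_j)_{j\in J}$ respectively. Neither event is empty or the whole space. We first perturb $\mu_0$ to make its negative association strict.

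\begin{lemma}\label{lem:strict}
There is a probability measure $\mu_1$ with support $\Omega_0$, within $m/Q$ of $\mu_0$ in total variation, such that for all $F,G$ with $\mu_1(F),\mu_1(G)\in(0,1)$,
\[
\mu_1(F\cap G)\le\mu_1(F)\mu_1(G)-Q^{-2m-1}.
\]
\end{lemma}

\begin{proof}
A measure on $\{0,1\}^M$ is strongly Rayleigh if its generating polynomial does not vanish when all variables lie in the open upper half plane. By \cite[Sections 4.2 and 4.4]{BBL09}, such a measure is negatively associated, and it remains strongly Rayleigh when two given coordinates are swapped with a given probability.

A uniform permutation of $M$ coordinates is produced by $\binom M2$ independent swaps of this kind: for $k=M,\ldots,2$ and, within each $k$, for $j=1,\ldots,k-1$, swap positions $j$ and $k$ with probability $1/(j+1)$. Indeed, round $k$ leaves in position $k$ a uniform choice among the first $k$ items. The pair $(1-\zeta_i,\zeta_i)$ has generating polynomial $(1-q)z+qz'$. Taking products and shuffling the $v_i$ within blocks shows that $\mu_0$ is strongly Rayleigh.

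For $s\in(0,1]$, obtain $\mu^{(s)}$ from $\mu_0$ by the above shuffle of all $2N$ coordinates, with each of the $m$ swap probabilities multiplied by $s$. Then $\mu^{(1)}$ is uniform on $\Omega_0$, and each $\mu^{(s)}$ is strongly Rayleigh with support $\Omega_0$. Let $\mu_1=\mu^{(1/Q)}$; the total variation bound is immediate. For $F,G$ as in the statement,
\[
\psi(s)=\mu^{(s)}(F\cap G)-\mu^{(s)}(F)\mu^{(s)}(G)
\]
is a polynomial of degree at most $2m$ that is nonpositive on $(0,1]$.

We claim that $\psi(1)<0$. Under $\mu^{(1)}$, the variable $x(I)$ ranges over an interval of at least two integers, and given $x(I)=j$ the configurations on $I$ and $J$ are independent and uniform. Switching a uniformly chosen zero to one shows that $\alpha(j)=\mu^{(1)}(F\mid x(I)=j)$ is nondecreasing. If $\alpha(j)=\alpha(j+1)$, then $\one_F$ agrees at the two ends of every edge between levels $j$ and $j+1$ of $\{0,1\}^{2|I|}$. These edges form a connected graph, so a constant $\alpha$ would make $\one_F$ constant on $\Omega_0$. Thus $\alpha$ is not constant. Likewise $\mu^{(1)}(G\mid x(I)=j)$ is nonincreasing and not constant, and the claim follows.

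Each probability under $\mu^{(s)}$ is a polynomial in $s$ whose coefficients have absolute sum at most $2^m$. All these coefficients have a common denominator $H\le q^{-N}D^N(2N)^m=e^{O(N^2\log N)}$. Hence $H^2\psi$ is a nonzero polynomial with integer coefficients of absolute sum at most $H^2(2^m+4^m)\le Q/2$. At $s=1/Q$ its lowest order term dominates, so $H^2|\psi(1/Q)|\ge Q^{-2m}/2$. As $2H^2\le Q$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $\omega$ be a configuration $(u_i,v_i)_{i\in I}$ of positive $\nu$-probability with $x(I)>N$. Then
\[
\nu(G\mid\omega)\le\mu_0(G)-\Big(\frac q{2L}\Big)^{2N}.
\]
\end{lemma}

\begin{proof}
Since $N<x(I)\le|I|+2L^2$, we have $|J|<2L^2$. Put $\delta=1/L$ if $|J|<L$ and $\delta=1/2$ otherwise. We show that on the coordinates in $J$, in the stochastic order,
\begin{equation}\label{order}
\nu(\cdot\mid\omega)\preceq P_{a,q(1-\delta)}\quad\text{and}\quad P_{q,q(1-\delta/2)}\preceq\mu_0.
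\end{equation}

Given $\omega$, the condition $T\ge1$ holds automatically. So $\nu(\cdot\mid\omega)$ is $P_{a,b}$ conditioned on a decreasing event $\{x(J)\le k,\ \sum_{j\in J}v_j\le k'\}$ with $0\le k<L$. For $|J|<L$ the first relation is therefore Harris' inequality. Suppose $|J|\ge L$, and let $U$ be Binomial$(|J|,1-a)$. For $1\le s<L$,
\[
\frac{P(U=s-1)}{P(U=s)}=\frac{sa}{(|J|-s+1)(1-a)}\le\frac{La}{1-a}.
\]
Given all other $v$-coordinates, the odds of $v_j=1$ are thus, for some $0\le s<L$, at most
\[
\frac b{1-b}\cdot\frac{P(U\le s-1)}{P(U\le s)}\le\frac b{1-b}\cdot\frac{La}{1-a}\le\frac q2.
\]
So $(v_j)_{j\in J}$ is dominated by independent Bernoulli$(q/2)$ variables. Given these coordinates, $(u_j)_{j\in J}$ is dominated by its law under $P_{a,b}$, again by Harris' inequality. This proves the first relation.

Under $\mu_0$ we have $v_j\ge v_j':=\zeta_{\pi(j)}\one\{\pi(j)\notin J\}$. Reveal $(u_j)_{j\in J}$, and then the pairs $(\pi(j),v_j')$, $j\in J$, one at a time. At each step $\pi(j)$ is uniform over at least $D/2$ unused sites, of which at most $|J|$ lie in $J$. So $v_j'=1$ has conditional probability at least $q(1-2|J|/D)\ge q(1-\delta/2)$. This proves the second relation.

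In the coordinate-wise monotone coupling of the two product measures in \eqref{order}, each coordinate differs with probability at least $q/(2L)$. Hence with probability at least $(q/(2L))^{2N}$ the lower configuration is all zeros, and so outside $G$, while the upper one is all ones, and so inside $G$.
\end{proof}

Now let $\mu=(1-p)\mu_1+p\nu$. Its total variation distance from $\mu_0$ is at most $\tau:=(m+1)/Q$, and for large $L$,
\begin{equation}\label{tau}
\tau\le\min\big\{(q/(2L))^{2N},\ \rho(N)/6\big\}.
\end{equation}

\begin{lemma}\label{lem:na}
Under $\mu$ the vector $(x_1,\ldots,x_N)$ is negatively associated.
\end{lemma}

\begin{proof}
It suffices to show $\mu(F\cap G)\le\mu(F)\mu(G)$ for all $F,G$ as above. If $\mu_1(F),\mu_1(G)\in(0,1)$, this follows from Lemma \ref{lem:strict}, since passing from $\mu_1$ to $\mu$ changes the covariance by at most $3p\le Q^{-2m-1}$. By symmetry it remains to treat $\mu_1(F)\in\{0,1\}$.

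If $\mu_1(F)=1$, then $F$ contains $\Omega_0$ and hence $\{T\ge0\}$, so $\mu(F)=1$. If $\mu_1(F)=0$, then $F\subset\{x(I)>N\}$, because a configuration on $I$ with $x(I)\le N$, extended by zeros on $J$, lies below a member of $\Omega_0$. Lemma \ref{lem:dom} and \eqref{tau} now give
\[
\mu(F\cap G)=p\,\nu(F\cap G)\le p\,\nu(F)\big(\mu_0(G)-\tau\big)\le\mu(F)\mu(G).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Define $(x_i)_{i\in\Z}$ by placing independent copies of the vector of Lemma \ref{lem:na} on the intervals $kN+[N]$, $k\in\Z$. This sequence is negatively associated and $0\le x_i\le2$. Under $\mu_0$, the covariance of $x_i$ and $x_j$ is $-2q(1-q)/D$ for distinct sites of one block, and zero for sites of different blocks. Since $|x_i-1|\le1$, passing to $\mu$ changes it by at most $6\tau$. Hence for $i\ne j$,
\begin{equation}\label{cij}
0\le c_{ij}:=-\Cov(x_i,x_j)\le q\one\{|i-j|<D\}+6\tau\one\{|i-j|<N\}\le2\rho(|i-j|).
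\end{equation}

Under $P_{a,b}$, the variable $T$ is a difference of independent binomials with means $L^2-L$ and $L^2+L$. As $L\to\infty$, $T/L$ converges in law to ${\cal N}(-2,2)$, and $P_{a,b}(\sum v_i>2L^2)\to0$. So under $\nu$, $T/L$ converges to this normal law conditioned on $[0,1]$, and $\e_\nu T^k\asymp L^k$ for $1\le k\le4$.

Let $n=N/p$. Then $\sum_{i\le n}(x_i-1)$ is a sum of $1/p$ independent copies of $T$, and $\e_\mu T^k=p\,\e_\nu T^k$. Its $k$th cumulant is therefore
\begin{equation}\label{cum}
\e_\nu T^k+O(pL^k)\asymp L^k,\qquad k=2,3,4.
\end{equation}
Thus $\sigma^2\asymp L^2$, and Lemma \ref{lem:skew} with $M=1$ gives $\dn{W}\ge c$.

Multiplying the $x_i$ by a small constant gives the required bounds on the variables and their covariances without changing $W$. Every strictly positive function dominates an admissible $\rho$, which proves the second assertion. For the first, take $\rho(k)=e^{-\max(\lambda,1)k}$. Then $\log N\asymp L^2$ and $\log n\asymp N^5$, so $\log\log n\asymp L^2$.
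\end{proof}

\subsection{The upper bound}

The notation of Section \ref{sec:example} is not used here. After centering and scaling, \eqref{cond} becomes the following hypothesis, for some $\kappa=\kappa(K,\kappa_0)$.
\begin{itemize}
\item[(H)] The $X_i$ are negatively associated, $\e X_i=0$, $|X_i|\le1$, and $|\Cov(X_i,X_j)|\le\kappa e^{-\lambda|i-j|}$ for $i\ne j$.
\end{itemize}
It is preserved by inserting weights from $[0,1]$, by changing all signs, and by appending zeros.

The main task is to bound the third moment of a sum of bounded variance. Lemma \ref{lem:local} reduces this to sums of $O(\log^5n)$ terms, and Lemma \ref{lem:tail} gains the second logarithm. In both lemmas the constants may also depend on $v$. The first proof combines Gordin's martingale approximation \cite{Gor69}, which \cite{Jan21} applies to $m$-dependent arrays, with the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ74}.

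\begin{lemma}\label{lem:local}
Let $X_1,\ldots,X_n$ satisfy {\rm(H)}, with $\Var(S)\le v$ and $n\ge C$.
\begin{itemize}
\item[\rm(i)] $P(|S|>C\log^2n)\le n^{-10}$.
\item[\rm(ii)] There are finitely many variables $T_k$, each a sum of at most $C\log^5n$ consecutive $X_i$ with weights in $[0,1]$, such that
\[
\sum_k\e\big[T_k^2;|T_k|>3\big]\le C\quad\text{and}\quad\e|S|^3\le C+C\sum_k\e\big[|T_k|^3;|T_k|>3\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $m\asymp\log n$ with $\kappa e^{-\lambda m}\le n^{-26}$. Cut $[n]$ into $r$ consecutive intervals of length $m$, the last possibly shorter. Let $Y_j$ be the sum over the $j$th interval plus $n^{-2}U_j$, where the $U_j$ are uniform on $[-1,1]$ and independent of each other and of the $X_i$. Put $Y_j=0$ for $j\notin[r]$, and let ${\cal F}_j$ be generated by $(Y_i)_{i\le j}$.

Let $f$ and $g$ be measurable functions of $(Y_i)_{i\le j}$ and $(Y_i)_{i\ge j+2}$, bounded by one. Integrating out the $U_i$ makes them $n^2$-Lipschitz in each $X_i$, so by \eqref{cov2},
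\begin{equation}\label{mix}
|\Cov(f,g)|\le n^{-20}.
\end{equation}
Define
\[
e_j=\e[Y_j\mid{\cal F}_{j-2}],\qquad G_j=\e[Y_{j+1}\mid{\cal F}_j]-e_{j+1},\qquad\Delta_j=Y_j-\e[Y_j\mid{\cal F}_{j-1}]+G_j.
\]
Both $(G_j)$ and $(\Delta_j)$ are martingale differences, $|G_j|\le4m$, and $G_j=0$ unless $0<j<r$. With $M_j=\sum_{i\le j}\Delta_i$,
\begin{equation}\label{mart}
R_j:=\sum_{i\le j}Y_i=M_j-G_j+\sum_{i\le j}e_i.
\end{equation}
By \eqref{mix}, $\e|e_j|=\Cov(\mathrm{sign}(e_j),Y_j)\le2mn^{-20}$. So $E=\sum_j|e_j|$ satisfies $\e E\le4n^{-19}$ and $E\le4n$. As $|R_r-S|\le1/n$, \eqref{mart} and Doob's inequality give
\begin{equation}\label{doob}
\sum_j\e\Delta_j^2=\e M_r^2\le C\quad\text{and}\quad\e\max_jM_j^2\le C.
\end{equation}

For an integer $b\ge1$ and a sequence $(z_j)$, let $\bar z_k$ be the average of $z_j$ over $(k-1)b<j\le kb$. For $k\ge1$ put
\[
\widetilde T_k=\bar R_k-\bar R_{k-1}=\sum_{j\ge1}w_{kj}Y_j.
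\]
Here $w_{kj}\in[0,1]$, $\sum_kw_{kj}=1$, and $w_{kj}=0$ unless $(k-2)b+2\le j\le kb$. So \eqref{mix} applies to functions of $(\widetilde T_i)_{i\le k}$ and $(\widetilde T_i)_{i\ge k+2}$. At most $n$ of the $\widetilde T_k$ are nonzero. Let $R^*=\max_k|\bar R_k|$ and $T^*=\max_k|\widetilde T_k|$, so that $|S|-1\le R^*\le2n$.

Let $x,y,z\ge0$, and suppose that $R^*>x+2y+2z$ and $T^*\le z$. If $k$ is the first index with $|\bar R_k|>x$, then $\max_{j\ge k+2}|\bar R_j-\bar R_{k+1}|>2y$. For fixed $k$ the latter event is determined by $(\widetilde T_i)_{i\ge k+2}$ and implies $R^*>y$. Summing over $k$ and using \eqref{mix},
\begin{equation}\label{hj}
P(R^*>x+2y+2z)\le P(T^*>z)+P(R^*>x)P(R^*>y)+n^{-19}.
\end{equation}

For (i) take $b=1$ and $z=2m$, so that $P(T^*>z)=0$. By \eqref{mart} and \eqref{doob}, $P(R^*>y)\le1/2$ for $y=Cm$. Iterating \eqref{hj} $\lceil20\log n\rceil$ times proves (i).

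For (ii) take $b=m^4$, and let $T_k$ be $\widetilde T_k$ with the $U_j$ deleted. It involves at most $2m^5$ consecutive $X_i$. Put $\Theta=2\max_k|\bar G_k|+2E+1/n$. Azuma's inequality gives $P(|\bar G_k|>1/8)\le2e^{-cm^2}$, so $P(\Theta>1)\le n^{-18}$. On $\{\Theta\le1\}$, by \eqref{mart},
\[
\Big|T_k-\sum_jw_{kj}\Delta_j\Big|\le1\quad\text{and}\quad R^*\le\max_j|M_j|+1.
\]
Since $\sum_k\e(\sum_jw_{kj}\Delta_j)^2\le\sum_j\e\Delta_j^2$ and $|T_k|\le n$, the first bound in (ii) follows from \eqref{doob}. We also get $P(R^*>x_0)\le1/250$ for a constant $x_0$. Take $y=z=x$ in \eqref{hj} and integrate against $3x^2dx$ over $[x_0,n]$. This yields
\[
\tfrac1{125}\e(R^*)^3\le x_0^3+\e(T^*)^3+\tfrac1{250}\e(R^*)^3+1.
\]
As $T^*\le1+\max_k|T_k|$, the second bound follows.
\end{proof}

The next lemma is where the sign of the association matters. It bounds one tail probability relative to another, however small the latter is. The expansion in its proof is a real-exponent variant of Tikhomirov's method \cite{Tik80}. The resulting covariances cannot be bounded by \eqref{cov2} with sufficient accuracy. Instead we show that the leading ones are negative and absorb the rest.

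\begin{lemma}\label{lem:tail}
Let $X_1,\ldots,X_N$ satisfy {\rm(H)}, let $T=\sum_iX_i$ have variance at most $v$, and let $N\ge C$. Then
\[
P(T>C\log^2N)\le N^{-3}P(T>3).
\]
\end{lemma}

\begin{proof}
Let $\epsilon\le e^{-5}/4$ be a small absolute constant. Choose an integer $\ell\asymp\log N$ with $\kappa e^{-\lambda\ell}\le N^{-10}$, and put $r=\lceil\log N\rceil$ and $w=2r\ell+1$. By Lemma \ref{lem:local}(i) there is $x_0\asymp\log^2N$ with
\[
x_0-w\ge3\quad\text{and}\quad p:=P(T>x_0-w)\le N^{-10}.
\]
Choose $t\asymp1/\log N$ so that $e^{2t\ell}\le1+\epsilon$ and $e^{t(x_0+w)}\le N$. Split $e^{tx}$ into the two nondecreasing functions
\[
f_0(x)=e^{t\min(x,x_0)}\quad\text{and}\quad f_1(x)=(e^{tx}-e^{tx_0})_+.
\]
For $j\in[N]$ and $0\le k\le r$ let $V_{j,k}=\sum_{|i-j|>k\ell}X_i$. If $V,V'$ are any two of $T,V_{j,0},\ldots,V_{j,r}$, then $|V-V'|\le w$, and for $f\in\{f_0,f_1\}$,
\begin{equation}\label{defect}
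\big|f(V)-e^{t(V-V')}f(V')\big|\le N\one\{T>x_0-w\}.
\end{equation}
Indeed, for $f_0$ both terms lie in $[0,N]$ and they agree when $V,V'\le x_0$. For $f_1$ the left side is the same as for $f_0$.

\medskip\noindent\textit{Step 1: an expansion around each site.}
Fix $j$, and for $1\le k\le r$ put $\eta_k=e^{t(V_{j,k-1}-V_{j,k})}-1$, so that $|\eta_k|\le\epsilon$. For $\gamma\in[-3,3]$ define
\[
\Phi_0=(X_j-\gamma)e^{tX_j},\qquad\Phi_k=\eta_k\Phi_{k-1}+\e\Phi_{k-1}.
\]
We regard $\Phi_k$ as a function on $[-1,1]^N$. It involves only coordinates $i$ with $|i-j|\le k\ell$. With $a_k=\e\Phi_k$ and $b_k=\sup|\Phi_k-a_k|$,
\[
|a_k-a_{k-1}|\le\epsilon(|a_{k-1}|+b_{k-1}),\qquad b_k\le2\epsilon(|a_{k-1}|+b_{k-1}).
\]
So if $|a_{k-1}|>b_{k-1}$, then $|a_k|>b_k$ and $a_k$ has the sign of $a_{k-1}$. Now $a_0=-\gamma+O(t)$ and $b_0\le1+O(t)$. Hence $a_r$ has opposite signs at $\gamma=\pm3$, and we may fix $\gamma=\gamma_j$ with $a_r=0$. This forces $|a_k|\le b_k$ for all $k\le r$, and therefore $b_k\le4\epsilon b_{k-1}$.

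Write $\Phi_{j,k}$ for the resulting functions. From the last bound and the recursion,
\begin{equation}\label{phi}
\begin{gathered}
|\Phi_{j,k}|\le4(4\epsilon)^k,\qquad\tfrac12\le\partial_j\Phi_{j,0}\le2,\\
|\partial_j\Phi_{j,k}|\le2\epsilon^k,\qquad|\partial_i\Phi_{j,k}|\le8t(4\epsilon)^{k-1}\quad(k\ge1,\ i\ne j).
\end{gathered}
\end{equation}
For $f\in\{f_0,f_1\}$, \eqref{defect} gives
\begin{align*}
\e[(X_j-\gamma_j)f(T)]&=\e[\Phi_{j,0}f(V_{j,0})]+O(Np),\\
\e[\Phi_{j,k}f(V_{j,k})]&=\Cov\big(\Phi_{j,k},f(V_{j,k+1})\big)+\e[\Phi_{j,k+1}f(V_{j,k+1})]+O\big((4\epsilon)^kNp\big),
\end{align*}
as well as $\e f(V_{j,r})\le N\e f(T)+Np$. Also $|\Phi_{j,r}|\le4N^{-5}$. Summing over $k$ and $j$, with $\Gamma=\sum_j\gamma_j$,
\begin{equation}\label{expand}
\e[(T-\Gamma)f(T)]=\sum_{j=1}^N\sum_{k=0}^{r-1}\Cov\big(\Phi_{j,k},f(V_{j,k+1})\big)+O\big(N^{-3}\e f(T)+N^2p\big).
\end{equation}
The number $\Gamma$ is the same for $f_0$ and $f_1$.

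\medskip\noindent\textit{Step 2: a bound on $\Gamma$.}
The function $f_0$ is bounded by $N$ and is $N$-Lipschitz. The indices in $\Phi_{j,k}$ and in $V_{j,k+1}$ are more than $\ell$ apart, so for $f=f_0$ each covariance in \eqref{expand} is $O(N^{-7})$ by \eqref{cov2}. Thus $\e[(T-\Gamma)f_0(T)]=O(N^{-2})$. We have $\e[Tf_0(T)]\le x_0\e f_0(T)+N^2p$, and $\e f_0(T)\ge e^{-tNp}\ge1/2$ by Jensen's inequality. Hence $\Gamma\le x_0+1$.

\medskip\noindent\textit{Step 3: the covariances for $f_1$.}
Put $\delta_j=-\Cov(X_j,f_1(V_{j,1}))\ge0$. Since $\Phi_{j,0}-X_j/2$ is nondecreasing in $X_j$,
\begin{equation}\label{lead}
\Cov\big(\Phi_{j,0},f_1(V_{j,1})\big)\le-\delta_j/2.
\end{equation}
We claim that for $1\le k<r$ and $|i-j|\le k\ell$,
\begin{equation}\label{compare}
\big|\Cov\big(X_i,f_1(V_{j,k+1})\big)\big|\le2^k\delta_i+Np.
\end{equation}
Write $V=V_{j,k+1}$ and $V'=V_{i,1}$. The sum $V'$ contains every term of $V$ and at most $2k\ell$ others. Let $f_2(x)=(e^{tx}-e^{t(x_0+w)})_+$. When $V>x_0+w$ we have $V'>x_0$ and $f_2'(V)\le2^kf_1'(V')$. So both $f_2(V)$ and $2^kf_1(V')-f_2(V)$ are coordinate-wise nondecreasing on $[-1,1]^N$. Neither involves $X_i$, and negative association gives
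\[
0\le-\Cov(X_i,f_2(V))\le2^k\delta_i.
\]
As $0\le f_1(V)-f_2(V)\le N\one\{T>x_0-w\}$, this proves \eqref{compare}.

By \eqref{cov1}, \eqref{phi} and \eqref{compare}, the terms of \eqref{expand} with $k\ge1$ add up to at most
\[
\sum_{i=1}^N\sum_{k\ge1}\big(2\epsilon^k+16k\ell t(4\epsilon)^{k-1}\big)(2^k\delta_i+Np)\le C_0\epsilon\sum_{i=1}^N(\delta_i+Np),
\]
where $C_0$ is absolute because $2t\ell\le\epsilon$. Taking $\epsilon\le1/(2C_0)$, the $\delta_i$ are absorbed by \eqref{lead}. With Step 2 we obtain
\[
\e[(T-x_0-2)f_1(T)]\le CN^2p.
\]
The integrand vanishes for $T\le x_0$, is at least $-2N$ for $x_0<T\le x_0+3$, and is at least $f_1(T)$ beyond. So $\e[f_1(T);T>x_0+3]\le CN^2p$. At $x_1=x_0+6t^{-1}\log N\asymp\log^2N$ we have $f_1(x_1)\ge N^6-1$. Hence $P(T>x_1)\le CN^{-4}p\le N^{-3}P(T>3)$.
\end{proof}

We also need a third moment form of Theorem \ref{thm:wir}. Its proof is that of \cite{Wir18} with a different truncation.

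\begin{lemma}\label{lem:stein}
In the setting of Theorem \ref{thm:wir}, with $\delta=\sum_{i\ne j}|\Cov(\xi_i,\xi_j)|$,
\[
\dn{W}\le5\sum_i\e|\xi_i|^3+6\delta.
\]
\end{lemma}

\begin{proof}
By \cite[Lemma 2.4]{CGS11} it suffices to bound $|\e[Wf(W)-f'(W)]|$ when $|f'|\le1$ and $|f''|\le2$. Let $W^i=W-\xi_i$ and $\delta_i=-\Cov(\xi_i,W^i)$. By Taylor's formula,
\[
\e[\xi_if(W)]-\e\xi_i^2\,\e f'(W)=\Cov(\xi_i,f(W^i))+\Cov(\xi_i^2,f'(W^i))+\theta_i,\qquad|\theta_i|\le3\e|\xi_i|^3.
\]
By \eqref{cov2}, the first covariance has modulus at most $\delta_i$. Writing $\xi_i^2=\min(\xi_i^2,1)+(\xi_i^2-1)_+$ shows that the second has modulus at most $4\delta_i+2\e|\xi_i|^3$. Sum over $i$, using $\sum\delta_i=\delta$ and $\sum\e\xi_i^2=1+\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Assume (H), and write $S_I=\sum_{i\in I}X_i$. Put $\Lambda=(\log\log n)^2\ge1$, $c_0=\kappa\sum_{k\ge1}ke^{-\lambda k}$ and $M_0=\max(1,4c_0)$. We first show that for intervals $I\subset[n]$,
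\begin{equation}\label{third}
\Var(S_I)\le M_0+1\quad\text{implies}\quad\e|S_I|^3\le C\Lambda.
\end{equation}
We may assume that $n$ is large. Apply Lemma \ref{lem:local}(ii) with the variables outside $I$ set to zero. Each $T_k$ has variance at most $C$, and after appending zeros it has $N=\lceil C\log^5n\rceil$ terms. Lemma \ref{lem:tail}, applied to $\pm T_k$, gives
\[
\e\big[|T_k|^3;|T_k|>3\big]\le C\Lambda\,\e\big[T_k^2;|T_k|>3\big]+N^3P(|T_k|>C\Lambda)\le(C\Lambda+1)\,\e\big[T_k^2;|T_k|>3\big].
\]
Summing over $k$ proves \eqref{third}.

Next we form blocks of comparable variance, as in \cite{Haf21}. Given $M\ge M_0$, cut an interval $I$ from left to right, ending each piece as soon as the variance of its sum reaches $M$. Adding a term raises the variance by at most one, so all pieces have variance at most $M+1$, and all but the last have variance at least $M$. The absolute covariances across any one cut add up to at most $c_0$. If there are $r$ pieces, then
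\begin{equation}\label{pieces}
\Var(S_I)\ge(r-1)(M-2c_0)\ge(r-1)M/2.
\end{equation}
Cutting at level $M_0$ and using \eqref{pieces}, \eqref{third} and \eqref{ros}, we find that every interval with $\Var(S_I)\le M+1$ satisfies $\e|S_I|^3\le C(M^{3/2}+M\Lambda)$.

Finally take $M=\sigma^{2/3}$. Since the distance is at most $2$, we may assume $M\ge M_0$. Cut $[n]$ at level $M$ into $r\le C\sigma^2/M$ pieces, and let $\xi_1,\ldots,\xi_r$ be their sums divided by $\sigma$. These are negatively associated, and
\[
\sum_i\e|\xi_i|^3\le\frac{C(\sqrt M+\Lambda)}\sigma,\qquad\sum_{i\ne j}|\Cov(\xi_i,\xi_j)|\le\frac{2c_0r}{\sigma^2}\le\frac CM.
\]
Lemma \ref{lem:stein} completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

Let ${\cal C}_d$ be the class of negatively associated fields $\{X_j:j\in\Z^d\}$ that are second order stationary, so that $\Cov(X_i,X_j)=R(j-i)$, and that satisfy
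\[
|X_j|\le K\quad\text{and}\quad-R(k)\le\kappa_0e^{-\lambda|k|_1}\quad\text{for }k\ne0.
\]
Let $S^n$ be the sum over the cube $[n]^d$, write $\sigma_n^2=n^dA_n$ for its variance, and let $W^n=(S^n-\e S^n)/\sigma_n$. Constants may now depend on $d$. For fields in ${\cal C}_d$ with $\inf_lA_l>0$, and $n$ in an explicit range, \cite[Theorem 3.1]{Wir18} gives
\[
\dn{W^n}\le CA_n^{-(2d+1)/(2d+2)}n^{-d/(2d+2)}.
\]
This is small only when $\sigma_n^2\gg n^{2d^2/(2d+1)}$. For independent variables one has the bound $C/\sigma_n$. The next theorem shows that the latter bound does not extend to these fields in any dimension.

\begin{theorem}\label{thm:stat}
Let $d\ge1$. For infinitely many $n$ there is a field in ${\cal C}_d$, depending on $n$, with $\inf_lA_l>0$,
\[
\sigma_n^2\asymp n^{d-1}\log\log n\quad\text{and}\quad\dn{W^n}\ge\frac{c\sqrt{\log\log n}}{\sigma_n}.
\]
In particular, for $d=1$ the distance does not tend to zero.
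\end{theorem}

Together with Theorem \ref{thm:upper}, this places the variance threshold for ${\cal C}_1$ between $\log\log n$ and $(\log\log n)^4$. In higher dimensions no growth rate is needed.

\begin{theorem}\label{thm:high}
Let $d\ge2$. The supremum of $\dn{W^n}$ over all fields in ${\cal C}_d$ and all $n$ with $\sigma_n\ge s$ tends to zero as $s\to\infty$.
\end{theorem}

Second order stationarity cannot be dropped from Theorem \ref{thm:high}, as one sees by placing the example of Theorem \ref{thm:lower} on a line and zeros elsewhere.

\begin{proof}[\bf Proof of Theorem \ref{thm:stat}]
We use the notation of Section \ref{sec:example}, with $\rho(k)=e^{-\max(\lambda,1)k}$, and equalize the covariances of $(x_i)_{i\in\Z}$ by adding noise. The row sums $s_i=\sum_j\Cov(x_i,x_j)$ have period $N$. Since $\nu$ is invariant under permutations of the sites, for $i\in[N]$,
\[
s_i=\Cov_\mu(x_i,T)=\frac{p\,\e_\nu T^2}N-p\,\e_\nu T\,(\e_\mu x_i-1),\qquad|\e_\mu x_i-1|\le2\tau.
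\]
Hence $A=\max_is_i$ satisfies $0\le A-s_i\le4pL\tau$, and $A\ge\Var_\mu(T)/N>0$. For $k\ge1$ let $r(k)=\max_ic_{i,i+k}$. By \eqref{cij}, $r(k)\le2\rho(k)$, and $r(k)=0$ for $k\ge N$.

Take independent symmetric signs $\varepsilon_i$ and $\varepsilon_{ij}$, $i<j$, independent of $(x_i)$. Put $\varepsilon_{ji}=-\varepsilon_{ij}$ and
\[
X_i=x_i-\e x_i+\sqrt{A-s_i}\,\varepsilon_i+\sum_{j\ne i}\sqrt{r(|i-j|)-c_{ij}}\,\varepsilon_{ij}.
\]
Each pair $(\varepsilon_{ij},\varepsilon_{ji})$ is negatively associated, so $(X_i)$ is negatively associated by Lemma \ref{lem:closure}. Moreover $|X_i|\le8$, and
\[
\Cov(X_i,X_j)=-r(|i-j|)\quad(i\ne j),\qquad\Var(X_i)=A+2\sum_{k\ge1}r(k).
\]
So the sequence is second order stationary, $A_l\ge A>0$ for all $l$, and a fixed multiple of it belongs to ${\cal C}_1$.

In the sum over $[n]$, where $n=N/p$, the terms with $\varepsilon_{ij}$ cancel unless exactly one of $i,j$ lies in $[n]$. The added noise is therefore a weighted sum of independent signs with variance at most $4NL\tau+2\sum_kkr(k)\le C$. Its cumulants of orders $2,3,4$ are bounded, so those of $S^n$ still have the orders given in \eqref{cum}.

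In dimension $d$, place independent copies of this sequence on the lines parallel to the first axis. The resulting field lies in ${\cal C}_d$ and has the same $A_l$. Now apply Lemma \ref{lem:skew} with $M=n^{d-1}$, and recall that $L^2\asymp\log\log n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:high}]
Take any sequence of fields and cubes with $\sigma=\sigma_n\to\infty$; then also $n\to\infty$. We may assume $\e X_j=0$ and $|X_j|\le1$. By \cite[Theorem 1]{Jan88}, standardized variables are asymptotically normal if each cumulant beyond some fixed order tends to zero. As the variances equal one, this implies convergence in $d_1$. It therefore suffices to show that for each $r\ge3$ and large $n$, the $r$th cumulant satisfies
\begin{equation}\label{goal}
|\mathrm{cum}_r(S^n)|\le C_r\sigma^{40(d+1)}.
\end{equation}

Write $B=[n]^d$ and $X(w)=\sum_jw(j)X_j$. For $b\ge\log^2n$ and $k\in\Z^d$ let
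\[
\varphi_k(j)=\prod_{s=1}^d(1-|j_s/b-k_s|)_+,\qquad Y_k=X(\one_B\varphi_k).
\]
Then $\sum_k\varphi_k=1$ and $S^n=\sum_kY_k$, with at most $Cn^d$ nonzero terms. Call $k,k'$ adjacent if $|k-k'|_\infty\le2$, and expand $\mathrm{cum}_r(S^n)$ into joint cumulants of $Y_{k_1},\ldots,Y_{k_r}$. Each joint cumulant is at most $C_r\sum_s\e|Y_{k_s}|^r$ in modulus by H\"older's inequality, and each $k$ lies in at most $C_r$ connected tuples. A disconnected tuple splits into two groups whose supports are at least $b$ apart. Replacing one group by an independent copy makes the joint cumulant vanish and, by \eqref{cov2}, changes each mixed moment by at most $n^{C_r}e^{-\lambda b}$. Hence
\begin{equation}\label{cumbound}
|\mathrm{cum}_r(S^n)|\le C_r\Big(1+\sum_k\e|Y_k|^r\Big).
\end{equation}
If $\sigma^2\ge n^{1/20}$, take $b=\log^2n$. The right side is then at most $C_rn^{d+1}$, which gives \eqref{goal}.

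Suppose now that $\sigma^2<n^{1/20}$, and take $b=n^{3/5}$. With $A=\sum_hR(h)=\lim_lA_l\ge0$, every finitely supported $w$ satisfies
\begin{equation}\label{dirichlet}
\Var(X(w))=A\sum_iw(i)^2+\frac12\sum_{i\ne j}|R(i-j)|\big(w(i)-w(j)\big)^2.
\end{equation}
For $w=\one_B$ this gives $\sigma^2\ge An^d+n^{d-1}\sum_{h\ne0}|R(h)|$. Using the exponential decay for $|h|_1>C\log n$, we get for large $n$
\[
A\le n^{0.1-d}\quad\text{and}\quad v:=\sum_h(1+|h|_1^2)|R(h)|\le n^{1.1-d}.
\]
Since $\sum_k\varphi_k^2\le1$ and $\sum_k(\varphi_k(i)-\varphi_k(j))^2\le C|i-j|_1^2/b^2$, \eqref{dirichlet} also gives
\begin{equation}\label{sumvar}
\sum_k\e Y_k^2\le\sigma^2+Cn^dv/b^2\le\sigma^2+C.
\end{equation}

We next show that each $Y_k$ is bounded with high probability. Split the support of $\one_B\varphi_k$ into at most $C(b/a)^d$ boxes $Q_l$ with sides at most $a=n^{2/5}$, and put $\eta_l=X(\one_{Q_l}\varphi_k)$. The $\eta_l$ are negatively associated and add up to $Y_k$. As $d\ge2$, the variances of the individual terms of $\eta_l$ add up to at most $a^dv\le n^{-0.1}$. By \eqref{dirichlet}, $\e\eta_l^2\le Aa^d+Cva^{d-1}$, so
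\[
\sum_l\e\eta_l^2\le C\big(Ab^d+vb^d/a\big)\le Cn^{0.7-0.4d}\le Cn^{-0.1}.
\]
Apply \eqref{fn} first to the terms of each $\eta_l$ and then to the $\eta_l$ themselves. This gives constants $x_1,x_2$, depending on $r$, such that for large $n$
\[
P(|\eta_l|>x_1)\le n^{-d(r+2)}\quad\text{and}\quad P(|Y_k|>x_2)\le2n^{-d(r+1)}.
\]
As $|Y_k|\le n^d$, \eqref{sumvar} now yields $\sum_k\e|Y_k|^r\le x_2^{r-2}(\sigma^2+C)+C$. By \eqref{cumbound}, this proves \eqref{goal}.
\end{proof}

\end{document}
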